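\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A short proof that the self-concordant perceptron is efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

Chan-Hon-Tong's self-concordant perceptron solves a feasible system $Ax>\zero$ with $M$ rows in $O(\sqrt M\,b)$ Newton steps, with iterates of $O(b)$ bits. Here $b$ is the logarithm of a condition number that involves the margin. The original proof combines self-concordance theory, a study of the exact central path, and an amortized count of the steps. This note proves the theorem without any of the three. When the weight of the linear term decays, we shrink the current Newton point by the same factor. This gives a lower bound on the new objective that is within a constant of its current value. Every decay therefore costs $O(1)$ steps, rounding included.

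\section{Introduction}

Given $A\in\mathbb Z^{M\times N}$ with rows $A_1,\dots,A_M$, strict linear feasibility asks for a vector $x$ with $Ax>\zero$, under the promise that one exists. Up to scaling, this is the problem of separating labelled samples by a hyperplane. Its difficulty is measured by the margin
\[\rho=\max_{\|x\|\le1}\ \min_m A_mx>0 .\]

For unit rows, the classical perceptron makes at most $1/\rho^2$ updates \cite{novikoff}. Rescaled perceptrons depend only logarithmically on $1/\rho$ \cite{dunagan,pena}. Interior point methods treat the problem as a linear program and take $O(\sqrt ML)$ Newton steps, where $L$ is the total binary size of $A$ \cite{renegar,nesterov}.

Chan-Hon-Tong \cite{source}, improving on \cite{chan2022}, looks for $x$ in the form $A^Tv$. With $\mu=\sum_{i,j}|A_iA_j^T|$, the self-concordant perceptron applies rounded, damped Newton steps to
\[F_\delta(v)=\delta\,\one^Tv+\frac{v^TAA^Tv}{\mu}-\sum_{m=1}^M\log v_m\qquad(v>\zero),\]
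and multiplies the weight $\delta$ by $1-1/\sqrt M$ whenever $v$ is nearly optimal.

\section{Motivation}

The main result of \cite{source} bounds both the number of steps and the size of the iterates by a quantity that can be much smaller than $L$.

\begin{theorem}
Let $A\in\mathbb Z^{M\times N}$ have margin $\rho>0$, and let $b=\log(\sqrt M\mu/\rho)$. The self-concordant perceptron (Table~2) returns $x$ with $Ax>\zero$ after $O(\sqrt M\,b)$ Newton steps. Every iterate $v$ has a common denominator of size $O(M)$ and numerators of $O(b)$ bits, and $\delta$ can be kept on $O(b)$ bits. In the worst case, $b=O(L)$.
\end{theorem}

Our aim is a short and self-contained proof of this theorem, for the same function, damping and decay rate. Table~1 shows what changes. The bound on bit operations stated in \cite{source} follows in Section~3.5.3.

\begin{table}[ht]
\centering
\begin{footnotesize}
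\begin{tabular}{c||c|c}
 & proof in \cite{source} & this proof\\\hline\hline
Newton's method & self-concordance theory & one bound on $z-1-\log z$\\\hline
points studied & exact minimizers of $F_\delta$ & the computed points\\\hline
precision of each descent & $\varepsilon=2^{-O(L)}$ & constant\\\hline
steps per decay & $O(1+\log\log\frac1\varepsilon)$, amortized & $O(1)$, always\\\hline
denominator $O(M)$ & almost all iterates & all iterates
\end{tabular}
\end{footnotesize}
\caption{The two proofs.}
\end{table}

The ingredients have classical sources.
\begin{itemize}
\item The margin inequality goes back to the analysis of the perceptron \cite{novikoff}. Its use here and the idea of rounding upwards are from \cite{source}. The damped step is that of \cite{nesterov}.
\item Reading a dual point off the Newton equation is the device of Roos and Vial \cite{roos}; see \cite{ma} for a recent use. Bounding the cost of a barrier update through duality is standard \cite[\S11.5]{boyd}. For the barrier method in convex quadratic programming, see \cite{anstreicher}.
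\item The closest earlier algorithm is that of Khachiyan and Kalantari \cite{khachiyan}. They follow a path of the same kind by full Newton steps, using its homogeneity. Such short-step arguments need the Newton decrement to stay well below $1$. They do not cover the present algorithm, where one decay can raise the decrement from $0$ to about $1$.
\end{itemize}
What this note adds is Lemma~2 and the way it is used. Homogeneity is applied to a lower bound on $F_\delta$, while the iterate stays where it is. The resulting invariant controls the number of steps, the rounding error and the size of the iterates at once.

\section{The self-concordant perceptron}

\subsection{Well-known facts}

We assume $M\ge2$, since $x=A^T$ is a solution when $M=1$. Products, quotients and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\lceil\cdot\rceil_q$ rounds up to a multiple of $1/q$. Put
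\[Q=\frac{2AA^T}{\mu},\qquad \|u\|_Q=\sqrt{u^TQu},\qquad R=\frac{\sqrt{M\mu}}{\rho}.\]
Thus $\|\cdot\|_Q$ is a seminorm and $F_\delta(v)=\delta\one^Tv+\frac12\|v\|_Q^2-\sum_m\log v_m$.

\subsubsection{Sizes}
From $\mu\ge1$ and $\mu\ge\sum_m\|A_m\|^2\ge M\rho^2$ we get $M\le R\le e^b$ and $\mu\le e^{2b}$. By Cramer's rule, $Ax\ge\one$ has a solution of norm $2^{O(L)}$, so $1/\rho\le2^{O(L)}$. As $\mu\le2^{O(L)}$ too, $b=O(L)$.

\subsubsection{Three inequalities}
The absolute values of the entries of $Q$ sum to $2$, so
\begin{equation}\label{entries}
\|\zeta\|_Q\le\sqrt2\,\|\zeta\|_\infty,\qquad \|Q\zeta\|_\infty\le2\|\zeta\|_\infty .
\end{equation}
If $x$ attains the margin and $u\ge\zero$, then $\rho\,\one^Tu\le u^TAx\le\|A^Tu\|\le\sqrt\mu\,\|u\|_Q$. Hence
\begin{equation}\label{margin}
\one^Tu\le R\,\|u\|_Q/\sqrt M\qquad(u\ge\zero).
\end{equation}
Finally, the function $\psi(z)=z-1-\log z=\int_1^z\frac{r-1}{r}\,dr$ satisfies
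\begin{equation}\label{psi}
0\le\psi(z)\le\frac{(z-1)^2}{2\min(1,z)}\qquad(z>0).
\end{equation}

\subsection{The algorithm}

At $v>\zero$, the gradient of $F_\delta$ is $g=Qv+\delta\one-\one/v$ and its Hessian is $H=Q+\mathrm{diag}(v)^{-2}$. The \emph{Newton point} is $w=v-H^{-1}g$, and the \emph{decrement} is $\lambda=\sqrt{g^TH^{-1}g}$.

\begin{table}[ht]
\begin{enumerate}
\item $v\leftarrow\one$, \ $\delta\leftarrow1$, \ $q\leftarrow200M$
\item repeat
\begin{enumerate}
\item compute $w$ and $\lambda$ for $F_\delta$ at $v$
\item if $\lambda>\frac12$: \ $v\leftarrow\big\lceil v+\frac{w-v}{1+\lambda}\big\rceil_q$ \hfill(descent)
\item otherwise, let $\bar w=\lceil w\rceil_p$ with $p=\lceil2/\delta\rceil$;\\
if $AA^T\bar w>\zero$, return $A^T\bar w$; \hfill(test)\\
if not, $\delta\leftarrow(1-\theta)\delta$ with $\frac1{2\sqrt M}\le\theta\le\frac1{\sqrt M}$ \hfill(decay)
\end{enumerate}
\end{enumerate}
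\caption{The self-concordant perceptron. The choice in \cite{source} is $\theta=1/\sqrt M$; the interval leaves room to round $\delta$.}
\end{table}

In \cite{source}, each descent is continued to a very high precision and the test is applied to $v$. Table~2 stops at constant precision and tests the Newton point, which lets $v$ stay on the grid throughout. Section~4.2 checks that the high-precision version is covered as well.

The proof has three parts:
\begin{itemize}
\item the test succeeds once $\delta$ is small;
\item after a decay, $F_\delta$ can fall by at most $11$, and a damped step lowers it by at least $\frac1{12}$;
\item rounding gives back at most $\frac1{24}$.
\end{itemize}

\subsection{Convergence}

\subsubsection{The Newton equation}
Write $w=v(\one-d)$. The equations $H(v-w)=g$ and $\lambda^2=(v-w)^TH(v-w)$ become
\begin{equation}\label{newton}
Qw+\delta\one=\frac{\one+d}{v},\qquad \lambda^2=\|v-w\|_Q^2+\|d\|^2 .
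\end{equation}

\subsubsection{Solution}
\begin{lemma}
If $\lambda\le\frac12$, then $\|w\|_Q\le\sqrt M$ and $\zero<w\le R\one$. If also $\delta\le\frac1{4R}$, the test succeeds.
\end{lemma}
\begin{proof}
By \eqref{newton}, $|d_m|\le\frac12$. So $w>\zero$ and
\[w_m(Qw+\delta\one)_m=1-d_m^2\in[\tfrac34,1].\]
Summing over $m$ gives $\|w\|_Q^2\le M$, and then $w\le R\one$ by \eqref{margin}. Therefore $Qw\ge(\frac3{4R}-\delta)\one$. By \eqref{entries}, replacing $w$ by $\bar w$ changes each entry of $Qw$ by at most $2/p\le\delta$. So $Q\bar w>\zero$ when $\delta\le\frac1{4R}$.
\end{proof}

\subsubsection{Number of decays}
A decay happens only when $\delta>\frac1{4R}$, and it multiplies $\delta$ by a factor between $\frac14$ and $e^{-1/(2\sqrt M)}$. So there are at most $\lceil2\sqrt M\log(4R)\rceil=O(\sqrt M\,b)$ decays, and $\frac1{16R}<\delta\le1$ throughout.

\subsection{Complexity}

\subsubsection{Cost of a decay}
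For any $y$ such that $s=Qy+\delta\one>\zero$, define
\[G(u)=\tfrac12\|u-y\|_Q^2+\sum_m\psi(s_mu_m)\ \ge\ 0\qquad(u>\zero).\]
On expanding, the two terms $\pm u^TQy$ cancel:
\[G(u)=F_\delta(u)+\Big(\tfrac12\|y\|_Q^2-M-\sum_m\log s_m\Big).\]
Thus $G$ is $F_\delta$ shifted by a constant, and it is nonnegative. The condition $Qy+\delta\one>\zero$ is homogeneous in $(y,\delta)$, so it survives a decay if $y$ shrinks with $\delta$.

\begin{lemma}
At the start, and just after each decay, one can choose $y$ so that $\|y\|_Q\le\sqrt M$ and $G(v)\le11$.
\end{lemma}
\begin{proof}
At the start take $y=\zero$. Then $s=v=\one$ and $G(v)=\frac12\|\one\|_Q^2\le1$.

At a decay, let $w$ and $d$ be those computed for the old weight $\delta$. Put $\alpha=1-\theta\ge\frac14$ and take $y=\alpha w$. Lemma~1 gives $\|y\|_Q\le\|w\|_Q\le\sqrt M$. By \eqref{newton}, the vector $s=Qy+\alpha\delta\one$ satisfies $sv=\alpha(\one+d)\ge\frac18\one$, so it is positive. Since $\lambda\le\frac12$ and $\theta\sqrt M\le1$,
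\[\|v-y\|_Q\le\|v-w\|_Q+\theta\|w\|_Q\le\tfrac32,\qquad \|sv-\one\|=\|\alpha d-\theta\one\|\le\tfrac32 .\]
By \eqref{psi}, $G(v)\le\frac12\cdot\frac94+4\cdot\frac94<11$.
\end{proof}

\subsubsection{Gain of a damped step}
\begin{lemma}
The point $u=v+\frac{w-v}{1+\lambda}$ is positive, and $F_\delta(u)\le F_\delta(v)-\frac{\lambda^2}{2(1+\lambda)}$. In particular, the gain is at least $\frac1{12}$ when $\lambda>\frac12$.
\end{lemma}
\begin{proof}
Let $t=\frac1{1+\lambda}$. Then $u=v(\one-td)$ and $1-td_m\ge1-t\lambda=t>0$. Expand $F_\delta$ at $v$, using $g^T(v-w)=\lambda^2$, and then apply \eqref{psi} and \eqref{newton}:
\begin{align*}
F_\delta(u)-F_\delta(v)&=-t\lambda^2+\tfrac{t^2}2\|v-w\|_Q^2+\sum_m\psi(1-td_m)\\
&\le-t\lambda^2+\tfrac t2\|v-w\|_Q^2+\tfrac t2\|d\|^2=-\tfrac t2\lambda^2.\qedhere
\end{align*}
\end{proof}

\subsection{Effect of rounding}

\subsubsection{Rounding the variables}
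Fix a value of $\delta$, and let $G$ be given by Lemma~2. Every $u>\zero$ with $G(u)\le11$ satisfies
\begin{equation}\label{ball}
\|u\|_Q\le\|y\|_Q+\sqrt{22}\le5\sqrt M .
\end{equation}
Write $\lceil u\rceil_q=u+\zeta$, with $\zero\le\zeta\le\one/q$. Rounding up can only lower the term $-\sum_m\log u_m$. So, by \eqref{entries} and \eqref{ball},
\begin{align*}
F_\delta(u+\zeta)-F_\delta(u)&\le\delta\one^T\zeta+\|u\|_Q\|\zeta\|_Q+\tfrac12\|\zeta\|_Q^2\\
&\le\frac{M+5\sqrt{2M}+1}{q}\le\frac{7M}{q}<\frac1{24}.
\end{align*}
With Lemma~3, a descent from a point where $G\le11$ therefore lowers $G$ by at least $\frac1{24}$, rounding included. By induction, $G(v)\le11$ for as long as $\delta$ keeps its value.

As $G\ge0$, there are at most $24\cdot11$ descents for each value of $\delta$. By Section~3.3.3, the algorithm returns a solution after $O(\sqrt M\,b)$ Newton steps. Every iterate has denominator $q=200M$. By \eqref{margin} and \eqref{ball} its entries are at most $5R$, so its numerators have $O(b)$ bits.

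\subsubsection{Rounding the weight}
Take as the new weight $\lceil(1-1/\sqrt M)\delta\rceil_r$, with $r=\lceil2\sqrt M/\delta\rceil$. The rounding adds at most $\delta/(2\sqrt M)$, so $\theta$ lies in the allowed interval. Since $\frac1{16R}<\delta\le1$ and $w\le R\one$ at each test, both $\delta$ and the entries of $\bar w$ have $O(b)$ bits. This completes the proof of the theorem.\qed

\subsubsection{Binary complexity}
To convert steps into bit operations, one can solve each Newton system exactly, as in \cite{ghadiri}. Let $\gamma>2$ be such that $M\times M$ matrices can be multiplied in $O(M^\gamma)$ ring operations, and let $\widetilde O$ hide factors polylogarithmic in $M$ and $b$. By \cite{birmpilis}, a nonsingular $M\times M$ integer system with entries of $O(b)$ bits, $b\ge\log M$, can be solved exactly and deterministically in $\widetilde O(M^\gamma b)$ bit operations.

By \eqref{newton}, $w$ solves $w+v^2(Qw)=2v-\delta v^2$, which is such a system once denominators are cleared. The rest of a pass takes $O(M)$ operations on numbers of $O(Mb)$ bits and $O(M^2)$ operations on numbers of $O(b)$ bits. (Ceilings that involve a square root are found by approximating and then comparing squares.) The total is $\widetilde O(M^\gamma\sqrt M\,b^2)$, and for $N=O(M)$ this includes forming $AA^T$ and $A^T\bar w$.

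On nearly square instances with $b=O(L/M)$, we obtain $\widetilde O(M^{\gamma-2}\sqrt M\,L^2)$. This is the bound in \cite[Table~1]{source}, where the logarithmic factors of integer arithmetic are omitted.

\section{Appendix}

The proof above does not use this appendix, which treats two other ways of running the algorithm.

\subsection{A bound on the decrement}
Suppose $u>\zero$ and $\nabla F_\delta(u)=Qa+z/u$. Let $\lambda'$ be the decrement at $u$, and let $h=\nabla^2F_\delta(u)^{-1}\nabla F_\delta(u)$. Then $\lambda'^2$ equals both $a^TQh+z^T(h/u)$ and $\|h\|_Q^2+\|h/u\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{dec}
\lambda'\le\big(\|a\|_Q^2+\|z\|^2\big)^{1/2}.
\end{equation}

\subsection{Descending to high precision}
Let $\varepsilon\le1/(25R^2)$, which allows $\varepsilon=2^{-O(L)}$. Suppose that, once $\lambda\le\frac12$, the algorithm continues with unrounded damped steps until $F_\delta(v)-\inf F_\delta\le\varepsilon$, and then tests $v$ itself, as in \cite{source}.

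For $\lambda\le\frac12$, Lemma~3 and the function $G$ built from $y=w$ give
\[\lambda^2/3\ \le\ F_\delta(v)-\inf F_\delta\ \le\ G(v)\ \le\ \lambda^2 .\]
At $u=v(\one-td)$ with $t=\frac1{1+\lambda}$, equation \eqref{newton} lets us take $a=(1-t)(v-w)$ and $z=(1-t)d-td^2$ in \eqref{dec}. Hence
\[\lambda'\le(1-t)\lambda+t\lambda^2=\frac{2\lambda^2}{1+\lambda}.\]
So $\lambda\le\frac13$ after one step, and from then on $2\lambda'\le(2\lambda)^2$. Thus $O(\log\log\frac1\varepsilon)$ extra steps suffice.

At the end of these steps, $\|Q(v-w)\|_\infty\le\sqrt2\,\|v-w\|_Q\le\sqrt{6\varepsilon}<\frac1{2R}$. Since $Qw\ge(\frac3{4R}-\delta)\one$, the point $v$ passes the test once $\delta\le\frac1{4R}$. Lemma~2 needs only $\lambda\le\frac12$ at a decay, so the rest of the count is unchanged. We recover the bound of $O(\sqrt M\,b\,(1+\log\log\frac1\varepsilon))$ steps in \cite[\S3.4.3]{source}.

\subsection{One Newton step per decay}
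If the algorithm may be retuned, Lemma~1 and \eqref{dec} are enough, and the denominator drops to $O(\sqrt M)$. The following is essentially the short-step method of \cite{khachiyan}, with rounding added.

Start from $v=\frac14\one$ and $\delta=4$, and let $q=4\lceil14\sqrt M\rceil$. At each step compute $w$ and test $\bar w$. Then set $v\leftarrow\lceil\alpha w\rceil_q$ and $\delta\leftarrow\alpha\delta$, where $\frac1{32\sqrt M}\le1-\alpha\le\frac1{16\sqrt M}$.

We claim that $\lambda\le\frac12$ throughout. At the start the gradient is $Qv$, so $\lambda\le\|v\|_Q\le\sqrt2/4$. For the inductive step, let $s=Qw+\delta\one$ and let $u=\alpha w+\zeta$ be the next iterate. Since $ws=\one-d^2$,
\[\nabla F_{\alpha\delta}(u)=Q\zeta+z/u,\qquad z=-\alpha^2d^2-(1-\alpha^2)\one+\alpha\zeta s .\]
The eigenvalues of $Q$ are at most $2$, so $\|s\|\le4\sqrt M+\sqrt2\,\|w\|_Q\le6\sqrt M$. By \eqref{dec} and \eqref{entries},
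\[\lambda'\le\|\zeta\|_Q+\|z\|\le\frac{\sqrt2}q+\frac14+\frac18+\frac{6\sqrt M}q\le\frac12 .\]
By Lemma~1, the run ends within $O(\sqrt M\,b)$ steps and every entry of $v$ stays below $R+1$.

\end{document}
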